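\documentclass[12pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsfonts,amsmath,amssymb,amsthm,mathtools,dsfont,hyperref}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathds 1}
\renewcommand{\P}{\mathds P}
\newcommand{\E}{\mathds E}
\newcommand{\R}{\mathds R}
\newcommand{\e}{\mathrm e}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\cO}{\mathcal O}
\newcommand{\cM}{\mathcal M}
\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\spn}{span}

\numberwithin{equation}{section}

\title{Dominance patterns in growing dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $n$ independent uniform points in the $d_n$-dimensional unit cube be
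ordered by coordinatewise (Pareto) dominance. For every fixed finite poset
$P$ other than an antichain, we determine, up to a bounded additive error,
the critical dimension at which copies of $P$ disappear from the sample. It
is a finite linear combination of $\log n$, $\log\log n$ and possibly further
iterated logarithms. The leading coefficient comes from an entropy
minimization over the order polytope of $P$, and the others from linear
programs built on the minimizer.

We evaluate the critical dimension for complete bipartite posets, and for
rooted trees in which all leaves have the same depth and every other vertex
has at least two children. For these trees it depends on the depth alone. We
also answer a question of Ilienko and Jin: at their common critical dimension,
the points dominating exactly $r$ others, $r=2,3,\ldots$, have independent
Poisson limits, jointly with any fixed number of their coordinates.
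\end{abstract}

\section{Introduction and overview}

For $x,y\in\R^d$, write $x\preceq y$, and say that $y$ dominates $x$, when
$x^k\le y^k$ for $k=1,\ldots,d$. Let $X_1,\ldots,X_n$ be independent and
uniform in $[0,1]^d$. Dominance makes the sample a partially ordered set
(poset), whose minimal elements are its Pareto points. Given a poset $P$ on a
finite set $V$, a \emph{copy} of $P$ is a family $(X_{i_a})_{a\in V}$ of
distinct sample points such that $X_{i_a}\preceq X_{i_b}$ whenever $a<b$ in
$P$. The copy is \emph{induced} if its points satisfy no other relations.

For fixed $d$, the study of the Pareto points goes back to \cite{BS66}, and
that of the whole order to \cite{W85}. An additional coordinate can only
destroy relations. Thus, as the dimension grows, each poset with at least one
relation eventually disappears from the sample. We ask when this happens. The
question is the counterpart, for Pareto dominance, of the small subgraph
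problem for random graphs, which was solved in \cite{ER60,B81}.

The answers known to us concern chains and stars. Bollob\'as and Brightwell
\cite{BB95} proved that chains of $t$ points disappear at
$d_n=\frac{t}{\log t!}\log n+O(1)$, and that the existence of a point of
degree $r$ has the same threshold for all fixed $r\ge2$. Ilienko and Jin
\cite{IJ26} obtained Poisson limits for the number and the positions of the
non-Pareto points at $d_n=\frac2{\log2}\log n+O(1)$; the fluctuations of this
number in lower dimensions are described in \cite{BIJM26}. It is also shown in
\cite{IJ26} that, for each $r\ge2$, the expected number of points dominating
exactly $r$ others has its transition at
\begin{equation}
\label{eq:star}
d_n=\e\log n-\tfrac12\log\log n+O(1).
\end{equation}
The limiting distribution of these points is left open there.

Formula \eqref{eq:star} shows that the answer for random graphs does not carry
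over. A fixed graph is present in a random graph once the expected number of
copies of each of its subgraphs is large. The expected number of stars with
$r$ leaves in our sample is of order $n^{r+1}(r+1)^{-d}$. For $r\ge2$ the same
rule would therefore give the coefficient $3/\log3\approx2.731$ in place of
$\e\approx2.718$, and no second term.

Our main result, Theorem~\ref{thm:1}, solves the problem for all finite
posets. If $P$ is fixed and is not an antichain, then its copies disappear in
a window of bounded width around
\[
\frac1\theta\bigl(\log n-\kappa_1\log\log n-\kappa_2\log\log\log n
-\cdots\bigr).
\]
The sum is finite, and we identify all its coefficients. The constant $\theta$
is the value of an entropy minimization problem, which Theorem~\ref{thm:2}
reduces to a maximization in $|V|$ real variables. The corrections arise
because, near the threshold, certain sums over the $d$ coordinates of a copy
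are confined to intervals much shorter than $\sqrt d$. The $\kappa_j$ are the
values of linear programs which measure the cost of this confinement.

Theorem~\ref{thm:3} evaluates the coefficients for two families, and shows that
the coincidence of thresholds in \eqref{eq:star} is part of a wider
phenomenon. For example, consider the rooted trees in which all leaves have
depth $h$ and all other vertices have at least two children. These trees
disappear together, at a dimension governed by the iteration
$q\mapsto q\e^{-q}$. For $h=1$ this dimension is \eqref{eq:star}, and for $h=2$
its two coefficients are approximately $1.606$ and $-0.425$. We do not identify
a limit law inside the critical window for general $P$. For stars we do so in
Theorem~\ref{thm:4}, which settles the problem left open in \cite{IJ26}.

Several ingredients come from other areas. To first order, the entropy formula
for $\theta$ is a continuous version of the multivariate covering lemma of
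information theory \cite[Chapter~8]{EK11}; see \cite{GMRSW22} for related
thresholds of random codes. The reduction to nested sets behind
Theorem~\ref{thm:2} resembles the one in the nonhierarchical random energy
model \cite{BK06}. Covers and spread measures, which we use to bound the
threshold from the two sides, are taken from the theory of expectation
thresholds \cite{T10,FKNP21}. The main work here is to construct a cover and a
spread measure that agree up to a constant factor, uniformly in $d$, at an
explicit sample size.

\section{Main results}

Throughout, $P$ is a fixed poset on a finite set $V$ and is not an antichain.
For $S\subseteq V$, let $|S|$ be its cardinality and let
\[
\cO_S=\bigl\{x\in[0,1]^S\colon x_a\le x_b\text{ for all }a,b\in S
\text{ with }a<b\bigr\}
\]
be its order polytope \cite{S86}. Listing a copy of $P$ coordinate by
coordinate gives an element $(x^1,\ldots,x^d)$ of $\cO_V^d$. We write $x_S$ for
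the restriction of $x$ to $S$.

Let $\cM$ be the set of probability laws $\nu$ on $\cO_V$ having a density
$\rho$ with $\int\rho\log\rho<\infty$. Denote by $\rho_S$ the density of $x_S$,
put $H_S(\nu)=\int\rho_S\log\rho_S$ and $H_\emptyset=0$, and define
\begin{equation}
\label{eq:theta}
\theta=\min_{\nu\in\cM}\ \max_{\emptyset\ne S\subseteq V}
\frac{H_S(\nu)}{|S|}.
\end{equation}
Call a nonempty set $S$ \emph{tight} if $H_S(\nu)=\theta|S|$ for every
minimizer $\nu$, and let $\cS_0$ be the family of tight sets. The following
facts are proved in Lemmas~\ref{le:min} and \ref{le:reg}. The minimum is
attained and positive. There is a tight set $V^*$ containing all the others,
and the law of $x_{V^*}$ is the same for all minimizers. Under this law, the
random variables
\[
\xi_S=\log\rho_S(x_S)-\theta|S|,\qquad S\in\cS_0,
\]
are centered and square integrable. Finally, the polytope
\[
\Lambda_1=\Bigl\{\lambda\in[0,\infty)^{\cS_0}\colon
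\sum_S\lambda_S|S|=1,\ \ \sum_S\lambda_S\xi_S=0\text{ a.s.}\Bigr\}
\]
is nonempty.

Starting from $\Lambda_1$, we define the remaining coefficients recursively.
Given $\Lambda_j$, put
\[
\cS_j=\{S\colon\lambda_S>0\text{ for some }\lambda\in\Lambda_j\},\qquad
W_j=\spn\{\xi_S\colon S\in\cS_j\}.
\]
Let $r_j(S)$ be the dimension of the space of those elements of $W_j$ that are
a.s.\ functions of $x_S$. Set $\gamma_1=r_1/2$, $\gamma_j=r_j-r_{j-1}$ for
$j\ge2$, and
\begin{equation}
\label{eq:kappa}
\kappa_j=\max_{\lambda\in\Lambda_j}\sum_S\lambda_S\gamma_j(S).
\end{equation}
Then $\Lambda_{j+1}$ is the face of $\Lambda_j$ on which this maximum is
attained. The spaces $W_j$ decrease and have finite dimension, so there is a
least $J\ge1$ with $W_{J+1}=W_J$. Writing $\log_{(j)}$ for the $j$-fold
iterated logarithm, define
\[
d_n^{\star}(P)=\frac1\theta\Bigl(\log n-\sum_{j=1}^J\kappa_j
\log_{(j+1)}n\Bigr).
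\]
Let $p_{n,d}(P)$ be the probability that the sample contains a copy of $P$.

\begin{theorem}
\label{thm:1}
Let $P$ be a finite poset that is not an antichain, and let $n\to\infty$.
\begin{enumerate}[(i)]
\item If $d_n-d_n^\star(P)\to-\infty$, then $p_{n,d_n}(P)\to1$. If also
$d_n\to\infty$, then an induced copy exists with probability tending to one.
\item If $d_n-d_n^\star(P)$ is bounded, then
$0<\liminf p_{n,d_n}(P)\le\limsup p_{n,d_n}(P)<1$.
\item If $d_n-d_n^\star(P)\to\infty$, then $p_{n,d_n}(P)\to0$.
\end{enumerate}
\end{theorem}

Always $\kappa_1\ge0$, while $\kappa_j\le0$ for $j\ge2$. If
$\sum_S\lambda_Sr_1(S)$ is constant on $\Lambda_1$, then $J=1$ and only the
first two terms are present. This is the case in all the examples below. We do
not know whether a later term is nonzero for some poset.

The constant $\theta$ can be found without optimizing over measures. For a
nonzero $w\in[0,\infty)^V$, list the elements of positive weight as
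$a_1,\ldots,a_l$ so that the numbers $w_i=w_{a_i}$ are nonincreasing. Let
$F_l$ be the indicator of $\cO_{\{a_1,\ldots,a_l\}}$, and put
\begin{equation}
\label{eq:F}
F_{i-1}=\Bigl(\int_0^1F_i^{1/w_i}\dd x_{a_i}\Bigr)^{w_i},\qquad i=l,\ldots,1.
\end{equation}
The number $Z(w)=F_0$ is a mixed norm of this indicator. By Fubini's theorem,
it does not depend on how equal weights are ordered.

\begin{theorem}
\label{thm:2}
For every finite poset that is not an antichain,
\[
\theta=\max_{w\in[0,\infty)^V\setminus\{0\}}
\frac{-\log Z(w)}{\sum_{a\in V}w_a}.
\]
\end{theorem}

If $w$ is the indicator of $S$, then $Z(w)=\vol(\cO_S)$. The rule valid for
random graphs thus amounts to allowing only the weights $0$ and $1$.

We next give two explicit families. A rooted tree is regarded as a poset in
which each vertex is larger than its descendants. The complete bipartite poset
$B_{s,t}$ consists of $s$ incomparable elements lying above $t$ incomparable
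elements. By the symmetry of the cube, it suffices to treat $s\le t$.

\begin{theorem}\
\label{thm:3}
\begin{enumerate}[(i)]
\item Let $q_0=1$ and $q_i=q_{i-1}\e^{-q_{i-1}}$ for $i\ge1$. If $P$ is a
rooted tree in which all leaves have depth $h\ge1$ and every other vertex has
at least two children, then
\[
d_n^\star(P)=\frac{\log n-\frac12\bigl(1-\prod_{i=1}^h(1-q_i)\bigr)
\log\log n}{q_1+\cdots+q_h}.
\]
\item Let $1\le s\le t$ and $\phi(\tau)=\sum_{j=1}^s\log(1+\tau/j)$. Denote by
$\tau_s$ the unique maximizer of $\phi(\tau)/(s+\tau)$ on $(0,\infty)$. Then
\[
d_n^\star(B_{s,t})=
\begin{dcases}
\frac{(s+t)\log n}{\phi(t)},&t\le\tau_s,\\
\frac{(s+\tau_s)\log n-\frac12\log\log n}{\phi(\tau_s)},&t>\tau_s.
\end{dcases}
\]
\end{enumerate}
\end{theorem}

Since $\tau_1=\e-1$ lies between $1$ and $2$, the case $s=1$ of (ii) gives both
critical dimensions of \cite{IJ26}.

The last theorem describes the window \eqref{eq:star}. Let $D_n(i)$ be the
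number of other sample points dominated by $X_i$, and let $K_{n,d_n}^{(r)}$ be
the number of $i$ with $D_n(i)=r$. As in \cite{IJ26}, $\pi_m$ is the projection
onto $m$ fixed coordinates, say the first $m$, and $|x|$ is the product of the
coordinates of a point $x$. The hypothesis on the integers $d_n$ is understood
along a subsequence.

\begin{theorem}
\label{thm:4}
Suppose that $d_n-(\e\log n-\frac12\log\log n)\to c\in\R$, and put
\[
\alpha_r=\frac{\e^{\frac12-c}}{\sqrt{2\pi}}\cdot\frac{\Gamma(r+1-\e)}{r!},
\qquad r\ge2.
\]
For each fixed $m\ge1$, the point measures
$\sum_{i=1}^n\delta_{(\pi_mX_i,D_n(i))}\one\{D_n(i)\ge2\}$ converge in
distribution, in the weak topology, to a Poisson point measure on
$[0,1]^m\times\{2,3,\ldots\}$. Its intensity on $[0,1]^m\times\{r\}$ is
$\alpha_r\,\e^m|x|^{\e-1}\dd x$. In particular, the variables
$K_{n,d_n}^{(r)}$, $r\ge2$, converge jointly in distribution to independent
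Poisson variables with means $\alpha_r$.
\end{theorem}

\section{Proof of Theorems \ref{thm:1} and \ref{thm:2}}

It is convenient to fix a large dimension $d$ and look for the critical sample
size. We show that it is of order
\begin{equation}
\label{eq:N}
N=N(d)=\exp\Bigl(\theta d+\sum_{j=1}^J\kappa_j\log_{(j)}d\Bigr).
\end{equation}
In one direction, we find sets of volume $O(N^{-|S|})$ such that every copy of
$P$ has a part $x_S$ in one of them. This excludes copies when $n/N$ is small.
In the other, we construct a law on $\cO_V^d$ whose marginal densities are
$O(N^{|S|})$, so that a second moment argument produces a copy when $n/N$ is
large. This law is the $d$-fold product of a minimizer, conditioned on finitely
many sums lying in short intervals. Linear programming duality tells us where
to place the intervals.

In this section, $c$ and $C$ are positive constants that do not depend on $n$
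or $d$ and may change from line to line. We use the standard properties of
entropy. The functional $H_S$ is strictly convex and weakly lower
semicontinuous in the law of $x_S$. Moreover, $0\le H_S\le H_V$ and
\begin{equation}
\label{eq:super}
H_S+H_{S'}\le H_{S\cup S'}+H_{S\cap S'}.
\end{equation}
For disjoint $S$ and $S'$, equality holds only if $x_S$ and $x_{S'}$ are
independent.

\begin{lemma}
\label{le:min}
The minimum in \eqref{eq:theta} is attained and positive. Some minimizer
satisfies $H_S<\theta|S|$ for all nonempty $S$ that are not tight. The family
$\cS_0$ is nonempty and closed under unions, and for $S\in\cS_0$ all minimizers
have the same marginal $\rho_S$.
\end{lemma}

\begin{proof}
Attainment follows from compactness of $\cO_V$ and lower semicontinuity, and
positivity from $H_V\ge-\log\vol(\cO_V)>0$. The minimizers form a convex set.
Averaging finitely many of them, we get one for which all non-tight sets
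satisfy the strict inequality. Its maximum in \eqref{eq:theta} is then attained
at a tight set. If $S$ and $S'$ are tight, \eqref{eq:super} gives
$H_{S\cup S'}\ge\theta|S\cup S'|$ for each minimizer. The last claim follows
from strict convexity.
\end{proof}

\begin{lemma}
\label{le:reg}
The density $\rho_{V^*}$ is positive a.e.\ on $\cO_{V^*}$, each $\xi_S$ is
square integrable, and $\Lambda_1\ne\emptyset$.
\end{lemma}

\begin{proof}
For $x\in\cO_A$, let $\gap(x)$ be the least distance between two entries of the
list $0,1,(x_a)_{a\in A}$. We ignore the null set where it vanishes. Call a
probability density $\rho$ on $\cO_A$ \emph{regular} if
\[
0<\rho\le C\gap^{-C}\text{ a.e.},\qquad \int\rho\,\gap^{-\eps}<\infty
\]
for some $C,\eps>0$. The trivial density for $A=\emptyset$ is regular.

If $a\notin A$, the values $y$ of $x_a$ that extend $x$ to a point of
$\cO_{A\cup\{a\}}$ form an interval. By transitivity it is nondegenerate, and
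its endpoints belong to the above list. Let $g(\cdot\mid x)$ be a density on
this interval, positive a.e.\ and bounded by $M=C\gap(x)^{-C}$. For
$\eps\le\frac12$ we have
\[
\int\gap(x,y)^{-\eps}g(y\mid x)\dd y\le\gap(x)^{-\eps}+CM^\eps.
\]
Hence $\rho g$ is regular if $\rho$ is. In particular, by choosing the missing
coordinates uniformly one after another, we can extend any regular density to
a law in $\cM$.

Suppose now that $A\ne V^*$ is empty or tight, and that $\rho_A$ is regular. We
shall find a strictly larger tight set with a regular marginal. Let $\cM_A$
consist of the laws in $\cM$ with marginal $\rho_A$; it contains all
minimizers. No law in $\cM_A$ has $H_S<\theta|S|$ for all $S\supsetneq A$.
Indeed, such a law would satisfy
$H_S\le H_{S\cup A}+H_{S\cap A}-H_A\le\theta|S|$ for every $S$, so it would be
a minimizer with $H_{V^*}<\theta|V^*|$. By convexity of the $H_S$ and the
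separation theorem, there are $\lambda_S\ge0$, not all zero, such that
\begin{equation}
\label{eq:sep}
\sum_{S\supsetneq A}\lambda_S\bigl(H_S(\nu)-\theta|S|\bigr)\ge0,
\qquad\nu\in\cM_A.
\end{equation}
For $a\notin A$ put $w_a=\sum_{S\ni a}\lambda_S$. List the elements of positive
weight as $a_1,\ldots,a_l$, with weights $w_1\ge\cdots\ge w_l>w_{l+1}=0$, and
let $S_i=A\cup\{a_1,\ldots,a_i\}$. For $A\subseteq S\subseteq S_l$, telescoping
and \eqref{eq:super} give
\[
H_S-H_A\le\sum_{i\colon a_i\in S}(H_{S_i}-H_{S_{i-1}}).
\]
Since $H_A=\theta|A|$, it follows from \eqref{eq:sep} that
\begin{equation}
\label{eq:Phi}
\Phi(\nu):=\sum_{i=1}^lw_i\bigl(H_{S_i}-H_{S_{i-1}}-\theta\bigr)
=\sum_{i=1}^l(w_i-w_{i+1})\bigl(H_{S_i}-\theta|S_i|\bigr)
\end{equation}
is nonnegative on $\cM_A$. For a minimizer of \eqref{eq:theta}, no term of the
last sum is positive. Thus every such minimizer has $\Phi=0$, and $S_i$ is
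tight whenever $w_i>w_{i+1}$. In particular, $S_l$ is tight.

Let $F_l$ be the indicator of $\cO_{S_l}$ and define $F_{l-1},\ldots,F_0$ by
\eqref{eq:F}, so that $F_i$ is a function of $x_{S_i}$ vanishing outside
$\cO_{S_i}$. The interval of admissible values $y$ considered above contains a
subinterval of length $\gap(x)/3$ on which $\gap(x,y)\ge\gap(x)/3$. By backward
induction, $c\gap^{C}\le F_i\le1$ on $\cO_{S_i}$. Therefore
$g_i=(F_i/F_{i-1})^{1/w_i}$ is a conditional density for $x_{a_i}$, and
$\rho_Ag_1\cdots g_l$ is regular. On $\cO_{S_l}$ we have
$\sum_iw_i\log g_i=-\log F_0$, and $\log F_0$ is integrable with respect to
$\rho_A$. Hence, for $\nu\in\cM_A$ with marginals $\rho_{S_i}$,
\begin{equation}
\label{eq:Gibbs}
\Phi(\nu)=-\int\rho_A\log F_0-\theta\sum_iw_i
+\sum_iw_i\,\E_\nu\log\frac{\rho_{S_i}}{\rho_{S_{i-1}}g_i}.
\end{equation}
The expectations are relative entropies. They are nonnegative, and all vanish
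exactly when $\rho_{S_l}=\rho_Ag_1\cdots g_l$, which holds for some law in
$\cM_A$. Since the minimizers of \eqref{eq:theta} minimize $\Phi$, they have
this regular marginal.

Starting with $A=\emptyset$ and repeating the step, we conclude that
$\rho_{V^*}$ is regular. For $S\subseteq V^*$ and small $\eps>0$, Jensen's
inequality gives
$\E\rho_S^\eps=\int\rho_S^{1+\eps}\le\int\rho_{V^*}^{1+\eps}<\infty$. Also
$\E\rho_S^{-1}\le1$, so $\xi_S$ is square integrable.

In the first step, where $A=\emptyset$, formula \eqref{eq:Gibbs} applied to a
minimizer gives
\begin{equation}
\label{eq:attain}
-\log Z(w)=\theta\sum_iw_i.
\end{equation}
Thus $\sum_i(w_i-w_{i+1})\xi_{S_i}=\sum_iw_i(\log g_i-\theta)=0$, where terms
with zero coefficient are omitted. After normalization, this is an element of
$\Lambda_1$.
\end{proof}

The next lemma contains the two estimates for sums that we need. Both are
proved by classical Fourier arguments; compare \cite{E66,S65}. Inequalities
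between matrices are understood in the sense of quadratic forms.

\begin{lemma}
\label{le:local}
Let $(\zeta_k,\eta_k)$, $k\ge1$, be i.i.d., where $\eta_1\in\R^m$ is centered
and has a finite nonsingular covariance matrix. Put
$\Sigma=\eta_1+\cdots+\eta_d$.
\begin{enumerate}[(a)]
\item Suppose that no nontrivial linear combination of the components of
$\eta_1$ is a.s.\ a function of $\zeta_1$. Then there is a bounded
matrix-valued function $M$, with $\E M(\zeta_1)$ positive definite, such that
\[
\sup_{z\in\R^m}\P\{\|\Sigma-z\|\le1\mid\zeta_1,\ldots,\zeta_d\}\le Cd^{-m/2}
\quad\text{if}\quad\frac1d\sum_{k=1}^dM(\zeta_k)\ge\frac12\E M(\zeta_1).
\]
For constant $\zeta_k$, this is an unconditional bound.
\item There is $R_0$ such that, for each fixed $C$ and all large $d$,
\[
\inf_{\|z\|\le C\sqrt d}\P\{\|\Sigma-z\|\le R_0\}\ge cd^{-m/2}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\widetilde\eta$ be the difference of two copies of $\eta_1$ that are
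conditionally independent given $\zeta_1$, and put
$M(\zeta_1)=\E\bigl(\widetilde\eta\widetilde\eta^{\top}
\one\{\|\widetilde\eta\|\le R\}\mid\zeta_1\bigr)$. By assumption,
$\E M(\zeta_1)$ is positive definite for large $R$. As $\cos u\le1-u^2/3$ on
$[-1,1]$, the conditional characteristic function $\psi_k$ of $\eta_k$
satisfies
\[
|\psi_k(t)|^2\le1-\tfrac13\langle t,M(\zeta_k)t\rangle,\qquad\|t\|\le1/R.
\]
Under the stated condition, $\prod_k|\psi_k(t)|\le\e^{-cd\|t\|^2}$ for these
$t$. Esseen's inequality \cite{E66} bounds the probability of any unit ball by
$C\int_{\|t\|\le1/R}\prod_k|\psi_k(t)|\dd t$, and (a) follows.

(b) Choose $\eps>0$ such that
$|\E\e^{\mathrm i\langle t,\eta_1\rangle}|\le\e^{-c\|t\|^2}$ for
$\|t\|\le\eps$. Take a nonzero real Schwartz function $f_0$ whose Fourier
transform is supported in $\{\|t\|\le\eps/2\}$, and let
$f(y)=(1-\|y\|^2/R_0^2)f_0(y)^2$. For large $R_0$ we have $\int f>0$. Moreover,
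$f(y)\le C\one\{\|y\|\le R_0\}$, and the Fourier transform of $f$ is supported
in $\{\|t\|\le\eps\}$. Fourier inversion and dominated convergence give
\[
d^{m/2}\,\E f(\Sigma-z)=\varphi(z/\sqrt d)\int f+o(1)
\]
uniformly in $z$, where $\varphi$ is the centered Gaussian density with the
covariance of $\eta_1$. This proves (b).
\end{proof}

Fix a minimizer $\nu$ as in Lemma~\ref{le:min}, and write $\rho_S^{\otimes d}$
for the density of $x_S$ under $\nu^{\otimes d}$. Let
$W_0=\spn\{\xi_S\colon S\in\cS_0\}\subset L^2(\nu)$ and $m=\dim W_0$. Introduce
the scales
\[
L_0=\sqrt d,\quad L_j=\log_{(j)}d\ \ (j\ge1),\qquad
b_j=L_j\ \ (0\le j<J),\quad b_J=1.
\]
The sums of elements of $W_j$ over the $d$ coordinates will be confined to
intervals of length of order $b_j$. For tight $S$, put
\begin{equation}
\label{eq:beta}
\beta(S)=\prod_{j=1}^J\Bigl(\frac{b_j}{b_{j-1}}\Bigr)^{r_j(S)}
=\exp\Bigl(-\sum_{j=1}^J\gamma_j(S)L_j\Bigr).
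\end{equation}

\begin{lemma}
\label{le:LP}
There are a linear functional $\ell$ on $W_0$, of norm $O(\sqrt d)$, and
numbers $\Delta(S)$, $S\in\cS_0$, all depending on $d$, with the following
properties. For $x\in\cO_V^d$, define the linear functional
$Y(f)=\sum_{k=1}^df(x^k)-\ell(f)$ on $W_0$. Then, for Lebesgue almost every
$x\in\cO_V^d$,
\begin{equation}
\label{eq:rep}
\rho_S^{\otimes d}(x_S)=N^{|S|}\beta(S)\,\e^{Y(\xi_S)-\Delta(S)},
\qquad S\in\cS_0.
\end{equation}
Furthermore, $\Delta(S)=0$ for $S\in\cS_{J+1}$, and, for large $d$,
\begin{equation}
\label{eq:slack}
cL_j\le\Delta(S)\le CL_j,\qquad S\in\cS_j\setminus\cS_{j+1},\quad0\le j\le J.
\end{equation}
\end{lemma}

\begin{proof}
We use the strict complementarity theorem \cite{GT56}. It states that if a
linear program with nonnegative variables and equality constraints has an
optimal solution, then some optimal dual solution has positive slack exactly
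at the variables that vanish in all optimal primal solutions.

Set $\gamma_0=0$, $\kappa_0=0$ and $\Lambda_0=\Lambda_1$. Being a face of
$\Lambda_1$, the set $\Lambda_j$ consists of all $\lambda\in\Lambda_1$
supported on $\cS_j$. So \eqref{eq:kappa} is a program of the above form in the
variables $\lambda_S$, $S\in\cS_j$. For each $0\le j\le J$ we obtain a linear
functional $\ell_j$ on $W_0$ such that
\[
\sigma_j(S):=\kappa_j|S|-\gamma_j(S)-\ell_j(\xi_S)
\]
is zero on $\cS_{j+1}$ and positive on $\cS_j\setminus\cS_{j+1}$. Put
$\ell=\sum_{j=0}^JL_j\ell_j$ and $\Delta(S)=\sum_{j=0}^JL_j\sigma_j(S)$. If
$S\in\cS_j$, then $\sigma_i(S)=0$ for all $i<j$. Since $L_{j+1}=o(L_j)$, this
gives the claims about $\Delta$. Finally,
$\log\rho_S^{\otimes d}=\theta d|S|+\ell(\xi_S)+Y(\xi_S)$, which is
\eqref{eq:rep} by \eqref{eq:N} and \eqref{eq:beta}. The identity involves only
$x_{V^*}$, so by Lemma~\ref{le:reg} it holds Lebesgue almost everywhere.
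\end{proof}

For a subspace $W\subseteq W_0$, denote by $\|Y\|_W$ the norm of the
restriction of $Y$ to $W$. Let $U_S\subseteq W_0$ be the subspace of functions
of $x_S$, so that $r_j(S)=\dim(W_j\cap U_S)$. A basis is \emph{adapted} to a
decreasing sequence of spaces if it contains a basis of each of them. The
\emph{level} of a basis vector is the largest $j\le J$ for which it belongs to
the $j$th space. For a basis adapted to $(W_j\cap U_S)_{1\le j\le J}$,
\eqref{eq:beta} reads
\begin{equation}
\label{eq:levels}
\beta(S)=\prod_f\frac{b_{\mathrm{level}(f)}}{\sqrt d}.
\end{equation}

\begin{lemma}
\label{le:cover}
For large $d$, there are sets $\cE_S\subseteq\cO_S^d$, $S\in\cS_0$, such that
$\vol(\cE_S)\le CN^{-|S|}$ and almost every $x\in\cO_V^d$ has $x_S\in\cE_S$ for
some $S$.
\end{lemma}

\begin{proof}
Let $u_S=\max_{1\le j\le J}\|Y\|_{W_j\cap U_S}/b_j$, which is a function of
$x_S$. Apply the unconditional bound of Lemma~\ref{le:local}(a) to an adapted
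basis, and cover the relevant box by unit balls. By \eqref{eq:levels},
\[
\nu^{\otimes d}\{u_S\le t\}\le Ct^m\beta(S),\qquad t\ge1.
\]
Hence $\int\rho_S^{\otimes d}(1+u_S)^{-m-1}\le C\beta(S)$. For a constant
$\eps\in(0,1)$, define
\[
\cE_S=\bigl\{x_S\in\cO_S^d\colon
\rho_S^{\otimes d}(x_S)>\eps N^{|S|}\beta(S)(1+u_S)^{m+1}\bigr\}.
\]
By Markov's inequality, $\vol(\cE_S)\le C\eps^{-1}N^{-|S|}$.

Suppose that $x$ satisfies \eqref{eq:rep} and that $x_S\notin\cE_S$ for all
tight $S$. With $u=u_{V^*}\ge u_S$, we get
\begin{equation}
\label{eq:onesided}
Y(\xi_S)\le\Delta(S)+\log\eps+(m+1)\log(1+u),\qquad S\in\cS_0.
\end{equation}
For each $j\ge1$, the polytope $\Lambda_j$ contains a vector $\lambda$ that is
positive on all of $\cS_j$, and $\sum_S\lambda_SY(\xi_S)=0$ by linearity. Thus
upper bounds on $Y(\xi_S)$, $S\in\cS_j$, imply lower bounds of the same order.
For $1\le j<J$, we have $\Delta\le Cb_j$ on $\cS_j$. Dropping $\log\eps$ from
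\eqref{eq:onesided}, we obtain
\[
\|Y\|_{W_j}\le C\bigl(b_j+\log(1+u)\bigr).
\]
This also holds for $j=J$, because $W_J=W_{J+1}$ and $\Delta=0$ on $\cS_{J+1}$.
Consequently $u\le C(1+\log(1+u))$, so $u$ is bounded by a constant independent
of $\eps$. For small $\eps$, \eqref{eq:onesided} now gives $Y(\xi_S)<0$ for all
$S\in\cS_{J+1}$. This contradicts $\sum_S\lambda_SY(\xi_S)=0$ for
$\lambda\in\Lambda_{J+1}$.
\end{proof}

\begin{lemma}
\label{le:spread}
For large $d$, there is a probability density $\mu$ on $\cO_V^d$ whose
marginals satisfy $\mu_S\le CN^{|S|}$ for all nonempty $S\subseteq V$.
\end{lemma}

\begin{proof}
Consider the event
\[
E=\bigl\{\|Y\|_{W_j}\le\delta b_j\text{ for }0\le j<J,\ \ \|Y\|_{W_J}\le R
\bigr\},
\]
where $R$ is a large constant and $\delta>0$ is a small one. If
$S\in\cS_j\setminus\cS_{j+1}$ with $j<J$, then $Y(\xi_S)\le\Delta(S)$ on $E$ by
\eqref{eq:slack}. If $S\in\cS_J$, then $Y(\xi_S)\le C$ on $E$ and
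$\Delta(S)\ge0$. So \eqref{eq:rep} gives
\begin{equation}
\label{eq:onE}
\rho_S^{\otimes d}(x_S)\le CN^{|S|}\beta(S)\quad\text{on }E,\qquad S\in\cS_0.
\end{equation}

Take an orthonormal basis adapted to $(W_j)_{0\le j\le J}$, and consider the
vector of the sums $\sum_kf(x^k)$, where $f$ runs over this basis. The event
$E$ occurs whenever this vector lies in a certain box within distance
$O(\sqrt d)$ of the origin. The sides of the box are of order $b_j$ at the
levels $j<J$, and exceed $2R_0$ at level $J$ if $R$ is large. Pack it with
disjoint balls of radius $R_0$. Lemma~\ref{le:local}(b) and \eqref{eq:levels}
yield
\begin{equation}
\label{eq:PE}
\nu^{\otimes d}(E)\ge c\beta(V^*).
\end{equation}

Next, we claim that the weak law of large numbers survives conditioning on $E$.
Split $\{1,\ldots,d\}$ into two sets whose sizes differ by at most one. Given
the $x^k$ with $k$ in either set, Lemma~\ref{le:local}(a), applied to the sum
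over the other set, bounds the probability of $E$ by $C\beta(V^*)$. By
\eqref{eq:PE}, the law of either half given $E$ has a bounded density with
respect to its unconditional law. Therefore, for each $\nu$-integrable $f$,
\begin{equation}
\label{eq:LLN}
\frac1d\sum_{k=1}^df(x^k)\to\E_\nu f\quad\text{in probability under }
\nu^{\otimes d}(\,\cdot\mid E).
\end{equation}

Let $S$ be tight. The quotient spaces $(W_j+U_S)/U_S$, $1\le j\le J$, have
dimensions $r_j(V^*)-r_j(S)$. Choose a basis adapted to them, and represent
each basis vector of level $j$ by an element of $W_j$. No nontrivial
combination of the representatives is a function of $x_S$. On $E$, the sum over
the coordinates of a representative of level $j$ lies in a deterministic
interval of length $O(b_j)$. Hence Lemma~\ref{le:local}(a), with
$\zeta_k=x_S^k$, gives
\begin{equation}
\label{eq:cond}
\nu^{\otimes d}(E\mid x_S)\le C\,\frac{\beta(V^*)}{\beta(S)}
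\quad\text{on }G_S,
\end{equation}
where $G_S$ is the event that the matrix inequality in that lemma holds. If the
basis is empty, the bound is trivial and $G_S$ is the whole space.

If $S\ne\emptyset$ is not tight, choose $\eps>0$ with
$H_S(\nu)<\theta|S|-\eps$, and put
\[
G_S=\bigl\{\rho_S^{\otimes d}(x_S)\le\e^{(\theta|S|-\eps)d}\bigr\}.
\]
Each $G_S$ depends only on $x_S$. By \eqref{eq:LLN}, the event
$G=\bigcap_SG_S$ satisfies $\nu^{\otimes d}(G\mid E)\to1$. Let $\mu$ be the
density of $\nu^{\otimes d}(\,\cdot\mid E\cap G)$. By \eqref{eq:PE},
\[
\mu_S(x_S)\le\frac{C}{\beta(V^*)}\,\rho_S^{\otimes d}(x_S)\,
\nu^{\otimes d}(E\mid x_S)\,\one_{G_S}.
\]
For tight $S$, the right-hand side is at most $CN^{|S|}$ by \eqref{eq:onE} and
\eqref{eq:cond}. For the other sets, the same bound follows from the definition
of $G_S$, since $\beta(V^*)=\e^{o(d)}$ and $N=\e^{\theta d+o(d)}$.
\end{proof}

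\begin{proof}[Proof of Theorem \ref{thm:1}]
Deleting coordinates preserves copies, so $p_{n,d}(P)$ is nonincreasing in $d$.
We may therefore assume that $d=d_n\to\infty$. The derivative of $\log N(d)$
tends to $\theta$, and $\log N(d_n^\star(P))=\log n+O(1)$. Thus (i), (ii) and
(iii) correspond to $n/N\to\infty$, $c\le n/N\le C$ and $n/N\to0$,
respectively. Put $v=|V|$.

By Lemma~\ref{le:cover} and the union bound,
$p_{n,d}(P)\le C\sum_{s=1}^v(n/N)^s$. This proves (iii).

With $\mu$ from Lemma~\ref{le:spread}, let
$T=\sum_\iota\mu\bigl((X_{\iota(a)})_{a\in V}\bigr)$, where the sum runs over
the injections $\iota\colon V\to\{1,\ldots,n\}$. Each summand has mean one, and
$T>0$ implies that a copy exists. Summands with disjoint images are
independent. Suppose that two injections have exactly $s\ge1$ values in common,
taken on the sets $S$ and $S'$. Integrating out the other points, we see that
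the mean of the product of the two summands is $\int\mu_S\mu_{S'}\le CN^s$,
with the arguments suitably matched. There are $O(n^{2v-s})$ such pairs. Hence
\[
p_{n,d}(P)\ge\frac{(\E T)^2}{\E T^2}
\ge\Bigl(1+C\sum_{s=1}^v(N/n)^s\Bigr)^{-1}.
\]
This gives the first claim of (i) and the lower bound in (ii).

To get an induced copy, reserve one coordinate for each linear extension of
$P$, and give it the uniform law on the corresponding simplex in $\cO_V$. Use
Lemma~\ref{le:spread} for the remaining $d-O(1)$ coordinates. The product
density satisfies the same marginal bounds and is carried by induced copies, so
the same argument applies.

It remains to prove the upper bound in (ii). Let $z_t$ be the probability that
no family of distinct points among $X_1,\ldots,X_t$ belongs to any $\cE_S$,
with $z_t=1$ for $t\le0$. If such a family first occurs at time $t$, then it
contains $X_t$, and the points outside it contain no such family. By
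independence, for $t\le n$,
\[
z_{t-1}-z_t\le\sum_{S\in\cS_0}|S|\,n^{|S|-1}\vol(\cE_S)\,z_{t-|S|}
\le\frac{C_1}{n}\,z_{t-v}
\]
with a constant $C_1$. For large $n$, induction gives
$z_t\ge(1-2C_1/n)z_{t-1}$, since the earlier instances of this inequality imply
$z_{t-v}\le2z_{t-1}$. Therefore $1-p_{n,d}(P)\ge z_n\ge(1-2C_1/n)^n$, which is
bounded away from zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:2}]
For $A=\emptyset$, the identities \eqref{eq:Phi} and \eqref{eq:Gibbs} hold with
any nonzero weight vector $w$. Evaluating them at a minimizer, we get
$-\log Z(w)-\theta\sum_aw_a\le\Phi(\nu)\le0$. By \eqref{eq:attain}, equality
holds for some $w$.
\end{proof}

\section{Proof of Theorem \ref{thm:3}}

In both families a minimizer can be written down. Its optimality is checked by
the following criterion.

\begin{lemma}
\label{le:verify}
Let $\nu\in\cM$ have an a.e.\ positive density on $\cO_V$, and suppose that
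$H_S(\nu)\le\theta'|S|$ for all $S$. Let $\lambda_S\ge0$, $S\ne\emptyset$, be
not all zero and satisfy
\[
\sum_S\lambda_S\bigl(\log\rho_S-\theta'|S|\bigr)=0\quad\text{a.e.\ on }\cO_V.
\]
Then $\theta=\theta'$, the law $\nu$ is a minimizer, and each $S$ with
$\lambda_S>0$ is tight.
\end{lemma}

\begin{proof}
For any $\nu'\in\cM$ with marginals $\rho_S'$,
\[
\sum_S\lambda_S\bigl(H_S(\nu')-\theta'|S|\bigr)
=\sum_S\lambda_S\,\E_{\nu'}\log\frac{\rho_S'}{\rho_S}\ge0.
\]
All three claims follow from this inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:3}]
(i) For a vertex $a$ of height $i$, that is, of depth $h-i$, write $q(a)=q_i$.
Take independent standard exponential variables $E_a$, and let $\nu$ be the law
of
\[
x_a=\exp\Bigl(-\sum_{b\ge a}q(b)E_b\Bigr),\qquad a\in V.
\]
Its density is positive a.e.\ on $\cO_V$. Enumerate the vertices from the root
downwards. The logarithm of the conditional density of $x_a$, given the earlier
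coordinates, is
\[
-\log q(a)-(1-q(a))E_a+\sum_{b>a}q(b)E_b.
\]
Since $-\log q_i=q_0+\cdots+q_{i-1}$, this equals $\theta'+\chi_a$, where
$\theta'=q_1+\cdots+q_h$ and
\[
\chi_a=-(1-q(a))(E_a-1)+\sum_{b>a}q(b)(E_b-1).
\]
Expand $H_S(\nu)$ by the chain rule. The term of $a\in S$ is at most $\theta'$.
Equality requires the conditional law of $x_a$ to depend only on the earlier
coordinates in $S$. This law determines the coordinate of the parent of $a$, so
equality forces the parent to be in $S$. Thus $H_S(\nu)\le\theta'|S|$, with
equality exactly when $S$ is upward closed. For such $S$ we have
$\log\rho_S-\theta'|S|=\sum_{a\in S}\chi_a$.

Let $\lambda$ be carried by the upward closed sets, and put
$w_a=\sum_{S\ni a}\lambda_S$. Comparing the coefficients of $E_a-1$ shows that
$\sum_aw_a\chi_a=0$ if and only if
\begin{equation}
\label{eq:hook}
w_a=q(a)\sum_{b\le a}w_b,\qquad a\in V.
\end{equation}
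To solve \eqref{eq:hook}, give unit mass to the root. Let each vertex $a$ keep
the fraction $q(a)$ of what it receives and divide the rest equally among its
children. If $b$ is a child of a vertex $a$ of height $i$, then
\[
\frac{w_b}{w_a}\le\frac{(1-q_i)q_{i-1}}{2q_i}
=\frac{\e^{q_{i-1}}-q_{i-1}}2\le\frac{\e-1}2<1.
\]
So $w$ is positive and strictly increases towards the root. It therefore comes
from a vector $\lambda$ that is positive on every nonempty upward closed set:
subtract a small multiple of the sum of their indicators, and decompose the
remainder into level sets. By Lemma~\ref{le:verify}, $\theta=\theta'$, and both
$\cS_0$ and $\cS_1$ consist of all these sets.

It follows that $W_1$ is spanned by the $\chi_a$ or, equivalently, by the
variables $E_a-1$ with $a$ not a leaf. For upward closed $S$, the vector $x_S$
generates the same $\sigma$-field as $(E_a)_{a\in S}$. Hence $r_1(S)$ is the
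number of non-leaves in $S$. For any $\lambda\in\Lambda_1$ we have
$\sum_aw_a=1$, and by \eqref{eq:hook} the leaves carry the weight
$\prod_{i=1}^h(1-q_i)$. Thus
\[
\sum_S\lambda_Sr_1(S)=1-\prod_{i=1}^h(1-q_i)
\]
on all of $\Lambda_1$. So $J=1$, and $\kappa_1$ is half of this number.

(ii) The function $(s+\tau)\phi'(\tau)-\phi(\tau)$ decreases strictly from a
positive value to $-\infty$, and $\tau_s$ is its zero. Put
$\tau=\min(t,\tau_s)$ and $\theta'=\phi(\tau)/(s+\tau)$. Then
$\phi'(\tau)\ge\theta'$, with equality if $\tau=\tau_s$.

Let $A$ and $B$ be the upper and lower classes, and $y=\min_{a\in A}x_a$. A beta
integral gives $\int y^\tau\dd x_A=\e^{-\phi(\tau)}$. Define $\nu$ by giving
$x_A$ the density $\e^{\phi(\tau)}y^\tau$, and then choosing the coordinates in
$B$ independently and uniformly in $[0,y]$. Then $\E_\nu\log y=-\phi'(\tau)$
and
\begin{equation}
\label{eq:bip}
\log\rho_S-\theta'|S|=(s+\tau-|S|)(\log y+\theta'),\qquad S\supseteq A.
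\end{equation}
So the function $Q(S)=\theta'|S|-H_S(\nu)$ satisfies $Q(V)=0$ and
$Q(A)=\tau(\phi'(\tau)-\theta')\ge0$.

We claim that $Q(B)>0$. Since $x_A$ and $x_B$ are dependent, \eqref{eq:super}
gives $Q(A)+Q(B)>0$. If $\tau=\tau_s$, then $Q(A)=0$ and the claim follows. If
$\tau=t$, then $\nu$ is uniform, and the symmetric computation gives
\[
\frac{Q(B)}s=\sum_{j=s+1}^{s+t}\frac1j-\theta'
\ge\sum_{j=t+1}^{s+t}\frac1j-\theta'=\frac{Q(A)}t,
\]
which again yields the claim.

By \eqref{eq:super}, the family of sets minimizing $Q$ is closed under unions
and intersections. It is also invariant under permutations of $A$ and of $B$.
Its largest member is thus one of $\emptyset,A,B,V$, and so $\min Q=0$. Suppose
that a nonempty $S\not\supseteq A$ has $Q(S)=0$. Intersecting its images under
permutations of $A$, we get $Q(S\cap B)=0$. Then $S\cap B$ is empty, as
otherwise a union of images would give $Q(B)=0$. Hence $S\subsetneq A$ and
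$s\ge2$, and $Q$ vanishes on $A$ and on all its singletons. This would make the
coordinates of $x_A$ independent, which they are not. Thus every nonempty zero
of $Q$ contains $A$.

If $t\le\tau_s$, apply Lemma~\ref{le:verify} with $\lambda$ carried by $V$. It
gives $\theta=\theta'$. By \eqref{eq:bip}, every element of $\Lambda_1$ is
carried by $V$, and $\xi_V=0$. So $W_1=\{0\}$, $J=1$ and $\kappa_1=0$.

If $t>\tau_s$, apply the lemma with $\lambda_A=t-\tau$ and $\lambda_V=\tau$.
Again $\theta=\theta'$. Now $W_1$ is spanned by $\log y+\theta$, and $r_1(S)=1$
for all tight $S$. By \eqref{eq:bip}, every $\lambda\in\Lambda_1$ has
$\sum_S\lambda_S=1/(s+\tau)$. Hence $J=1$ and $\kappa_1=1/(2(s+\tau))$.
\end{proof}

\section{Proof of Theorem \ref{thm:4}}

Stars with a common center are strongly dependent, so we do not count stars.
We first locate the few sample points that are likely to dominate others, and
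then condition on them. Put $T_i=n|X_i|$ and $b=\e^{\frac12-c}/\sqrt{2\pi}$.

\begin{lemma}
\label{le:hubs}
Under the assumption of Theorem~\ref{thm:4}, the intensity $f_n$ of
$\sum_i\delta_{(\pi_mX_i,T_i)}$ satisfies
\[
f_n(x,t)\to f(x,t)=b\,\e^m|x|^{\e-1}t^{-\e},\qquad x\in(0,1]^m,\quad t>0.
\]
Moreover, $f_n(x,t)\le C(t^{-2.7}+t^{-2.8})$ for large $n$.
\end{lemma}

\begin{proof}
Put $l=d_n-m-1$. A product of $l+1$ independent uniform variables has the
density $(-\log u)^l/l!$. Therefore
\[
f_n(x,t)=\frac{(\log n)^l}{l!}\cdot\frac1{|x|}
\Bigl(1+\frac{\log(|x|/t)}{\log n}\Bigr)_+^{l}.
\]
Stirling's formula gives $(\log n)^{d_n-1}/(d_n-1)!\to b$; see
\cite[Lemma~4.1]{IJ26}. Since $l/\log n\to\e$, the first factor tends to
$b\,\e^m$ and the last to $(|x|/t)^\e$. The bound follows from
$(1+u)_+\le\e^u$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:4}]
Fix $\eps\in(0,1)$, and call $X_i$ a \emph{hub} if $T_i>\eps$. By
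Lemma~\ref{le:hubs}, $f_n\to f$ in $L^1$ on $\{t>\eps\}$. The pairs
$(\pi_mX_i,T_i)$ are i.i.d., so those belonging to hubs converge to a Poisson
point measure with the finite intensity $f\one\{t>\eps\}$. In particular, the
number of hubs and their values $T_i$ are bounded in probability.

Given which indices are hubs, the hubs are i.i.d. The other points are
independent of them and uniform on $\Omega_n=\{y\colon n|y|\le\eps\}$, whose
volume tends to one. Lemma~\ref{le:hubs} holds for any number $m'$ of
coordinates. Hence the first $m'$ coordinates of a hub converge in distribution
to independent variables with density $\e u^{\e-1}$. For two independent hubs
$X$ and $X'$, with coordinatewise minimum $X\wedge X'$,
\[
\frac{|X\wedge X'|}{|X|}\le\prod_{k=1}^{m'}
\min\Bigl(1,\frac{(X')^k}{X^k}\Bigr).
\]
Letting first $n$ and then $m'$ tend to infinity, we see that the left-hand
side tends to zero in probability. So, with probability tending to one, no hub
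dominates another. Also $n|X\wedge X'|\to0$ in probability, that is, the boxes
below distinct hubs overlap in volume $o(1/n)$.

The proportion of the box below a hub $X_i$ that lies outside $\Omega_n$ is the
probability that a product of $d_n$ uniform variables exceeds $\eps/T_i$. It
tends to zero in probability. Thus $n$ times the volume of the part of
$\Omega_n$ that lies below $X_i$, and below no other hub, is $T_i+o(1)$ in
probability. Conditionally on the hubs, the numbers of points in these parts
are multinomial, and the overlaps are empty with probability tending to one. It
follows that the values $D_n(i)$ at the hubs are asymptotically independent
Poisson variables with means $T_i$.

By the marking theorem, the contribution of the hubs to the point measure in
the theorem converges to a Poisson point measure with intensity
\[
b\,\e^m|x|^{\e-1}\dd x\int_\eps^\infty t^{-\e}\,\frac{t^r\e^{-t}}{r!}\dd t
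\]
on $[0,1]^m\times\{r\}$, $r\ge2$. As $\eps\to0$, this increases to
$\alpha_r\,\e^m|x|^{\e-1}\dd x$, and $\sum_{r\ge2}\alpha_r<\infty$ because
$1<\e<3$.

Finally, $\P\{D_n(i)\ge2\mid X_i\}\le T_i^2/2$. By Lemma~\ref{le:hubs}, the
expected number of points with $D_n(i)\ge2$ that are not hubs is at most
\[
C\int_0^\eps t^{2-2.8}\dd t=O(\eps^{1/5}),
\]
uniformly in large $n$. Letting $\eps\to0$ completes the proof.
\end{proof}

\end{document}
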